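\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Pl}{\underline{P}}
\newcommand{\Pu}{\overline{P}}

\begin{document}
\title[Model-independent Bounds for Asian Straddles]{Model-independent Bounds for Asian Straddles:\\ The Exact Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far apart the prices of an Asian straddle can be in two martingale models with the same marginals. For $n$ equally weighted fixings their ratio is at most $2(1+\frac12+\dots+\frac1n)-1$, and this constant is optimal. The proof has two parts. We first find the optimal bounds, over real-valued martingales, when only vanilla options with the strike of the Asian are quoted. We then show that all other strikes together may add nothing. To first order as the maturity tends to zero, this happens at the money for the marginals of pure jump L\'evy models with Cauchy-like small jumps, such as the normal inverse Gaussian model, and it happens for every positively homogeneous Lipschitz payoff. In this limit, calibration to all strikes and all maturities places the continuously averaged at-the-money Asian option between $9/50$ and $1/2$ times the European one, and in no smaller interval.

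\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}\enspace 91G20, 60G42, 60G51

\noindent\textbf{JEL Classification}\enspace C61, G13
\end{abstract}

\maketitle

\section{Introduction}

Two models which reproduce the same vanilla prices need not agree on the price of a path-dependent option. Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} describe the resulting interval of prices through a martingale transport problem, and they prove that its endpoints are the optimal costs of semi-static sub- and superhedging. How useful these hedges are depends on the width of the interval.

On this point \cite[Section 4.1]{BHP} reports a numerical contrast. The interval is wide for forward-start options and narrower for Asian options, which suggests that vanillas hedge the latter fairly well. The same paper lists as open the problem of finding the optimal Asian bounds explicitly \cite[Section 1.6]{BHP}.

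Here we find the exact extent to which the observation on Asian options holds for arbitrary marginals. The ratio of the two bounds for a straddle is always finite, but its worst value grows logarithmically with the number of fixings. The extremal examples can be taken from a standard L\'evy model at short maturities. For these marginals we obtain the optimal at-the-money bounds explicitly to first order, for any number of fixings.

\subsection{Setting}

As in \cite{BHP}, interest rates and dividends are zero and the asset may take values in $\R$. Let $\mu_1,\dots,\mu_n$ be probability measures on $\R$ with mean $s_0$ which increase in the convex order. We write $\M(\mu_1,\dots,\mu_n)$ for the set of laws of martingales $(S_1,\dots,S_n)$ with these marginals. Fix weights $w_1,\dots,w_n>0$ with sum one and put
$$
A=\sum_{i=1}^n w_iS_i,\qquad a_k=w_k+\dots+w_n .
$$
The model-independent bounds for the \emph{Asian straddle} with strike $K$ are
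\begin{equation}\label{primal}
\Pl=\inf_{\Q\in\M(\mu_1,\dots,\mu_n)}\E_\Q|A-K|,\qquad
\Pu=\sup_{\Q\in\M(\mu_1,\dots,\mu_n)}\E_\Q|A-K| .
\end{equation}
Since $2\,\E(A-K)^+=\E|A-K|+s_0-K$, they determine the bounds for the Asian call. At the money, i.e.\ for $K=s_0$, the call costs half the straddle, so our statements on ratios apply to it unchanged.

\subsection{Bounds from a single strike}

The vanilla straddles with strike $K$ have prices $v_i=\int|s-K|\,d\mu_i(s)$. By Jensen's inequality,
\begin{equation}\label{adm}
|s_0-K|\le v_1\le\dots\le v_n .
\end{equation}
With such a vector $v$ we associate the numbers
\begin{equation}\label{LU}
L(v)=\max_{1\le j\le k\le n}\ \frac{a_k}{2a_j-a_k}\Big(a_jv_k-\sum_{i<j}w_iv_i\Big),
\qquad U(v)=\sum_{i=1}^n w_iv_i .
\end{equation}
The second is the price of the static superhedge given by the triangle inequality. The first is the price of a semi-static subhedge which buys straddles of one maturity, sells straddles of some earlier maturities, and holds at most one share at any time (Proposition~\ref{subhedge}). Thus
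\begin{equation}\label{sandwich}
L(v)\le\Pl\le\Pu\le U(v).
\end{equation}

\subsection{The reference market}

Our examples use the marginals of a positive martingale $S^*=\mathcal E(Z)$ with $S^*_0=1$. Here $\mathcal E$ is the stochastic exponential and $Z$ is a L\'evy process which is a martingale and has no Gaussian part. We assume that its L\'evy measure has a density $f$ on $(-1,\infty)$ such that, for some $\gamma>0$,
\begin{equation}\label{cauchy}
f(y)=\gamma y^{-2}+O(|y|^{-1})\qquad\text{as }y\to0 .
\end{equation}
We then say that $S^*$ is of \emph{Cauchy type}. The substitution $y=e^x-1$ shows that \eqref{cauchy} may equally be checked on the L\'evy density of $\log S^*$. In the normal inverse Gaussian model \cite{BN} that density is $\frac{\delta\alpha}{\pi|x|}e^{\beta x}K_1(\alpha|x|)$, with $K_1$ the modified Bessel function. So this model is of Cauchy type with $\gamma=\delta/\pi$.

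Our unit of price will be the at-the-money European straddle $V_T=\E|S^*_T-1|$.

\subsection{Main results}

The first result says that the outer terms of \eqref{sandwich} are the best that one strike can give.

\begin{thm}\label{OneStrike}
Let $K\in\R$ and let $v$ satisfy \eqref{adm}. Among all real-valued martingales $(S_1,\dots,S_n)$ with mean $s_0$ and $\E|S_i-K|=v_i$ for $i=1,\dots,n$, the infimum of $\E|A-K|$ is $L(v)$ and the maximum is $U(v)$.
\end{thm}

The martingales which approach the two bounds in Theorem~\ref{OneStrike} have different marginals, and one might expect the interval to shrink once the marginals are prescribed. The next result shows that, to first order, it need not. For $t=(t_1,\dots,t_n)$ let $\Y(t)$ be the class of real-valued martingales $Y=(Y_1,\dots,Y_n)$ with $\E Y_i=0$ and $\E|Y_i|=t_i$. We call $\Phi$ \emph{positively homogeneous} if $\Phi(zx)=z\Phi(x)$ for all $z\ge0$.

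\begin{thm}\label{AllStrikes}
Let $S^*$ be of Cauchy type, let $0<t_1<\dots<t_n=1$, and put $\mu_i^T=\law(S^*_{t_iT})$. If $\Phi:\R^n\to\R$ is positively homogeneous and Lipschitz, then
$$
\lim_{T\downarrow0}\ \frac1{V_T}\ \inf_{\Q\in\M(\mu_1^T,\dots,\mu_n^T)}\E_\Q\,\Phi(S_1-1,\dots,S_n-1)=\inf_{Y\in\Y(t)}\E\,\Phi(Y),
$$
and the same holds with suprema. In particular, for these marginals and $K=1$, the bounds \eqref{primal} satisfy $\Pl/V_T\to L(t)$ and $\Pu/V_T\to U(t)$.
\end{thm}

In terms of the dual problem of \cite{BHP}, a hedger who may use calls of every strike does no better in this limit than one who may use only at-the-money straddles. Together, the two theorems identify the worst case.

\begin{cor}\label{Ratio}
Let the marginals and the strike be arbitrary, with $v_n>0$. Then $\Pl>0$, and the following hold.
\begin{enumerate}[(i)]
\item For equal weights, with $H_n=1+\frac12+\dots+\frac1n$,
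$$\Pu\le(2H_n-1)\,\Pl .$$
The constant is optimal for every $n$.
\item For all $n$ and all weights,
$$\Pu\le\Pl\,\Big(1+2\log\frac{v_n+\Pl}{2\Pl}\Big).$$
For each $l\in(0,1]$, the pair $(\Pl/v_n,\Pu/v_n)$ comes arbitrarily close to $\big(l,\ l+2l\log\frac{1+l}{2l}\big)$ for suitable $n$ and marginals, with equal weights.
\end{enumerate}
Both optimality assertions hold already for $K=s_0$ and marginals on $(0,\infty)$.
\end{cor}

Prescribing the smiles between the fixing dates does not help either.

\begin{thm}\label{Surface}
Let $S^*$ be of Cauchy type. Let $\Pl_T$ and $\Pu_T$ be the infimum and the supremum of
$$\E\Big|\frac1T\int_0^TS_u\,du-1\Big|$$
over all c\`adl\`ag martingales $S$ with $\law(S_u)=\law(S^*_u)$ for every $u\in[0,T]$. Then
$$
\lim_{T\downarrow0}\frac{\Pl_T}{V_T}=\frac9{50},\qquad \lim_{T\downarrow0}\frac{\Pu_T}{V_T}=\frac12 .
$$
\end{thm}

Theorem~\ref{OneStrike} is proved in Section~\ref{sec:one} and the other three results in Section~\ref{sec:proof}. In Section~\ref{sec:further} we treat forward-start options, and we show that a second moment condition bounds $\Pu/\Pl$ independently of $n$.

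Theorems~\ref{AllStrikes} and~\ref{Surface} are limit statements whose large parameter is $\log(1/T)$. We make no claim about their accuracy at traded maturities, and we do not give a formula for \eqref{primal} with general marginals.

\subsection{Comparison with previous results}

The classical upper bound for an Asian option in terms of vanillas is the comonotonic one of Simon, Goovaerts and Dhaene \cite{SGD}. Lower bounds by conditioning are due to Albrecher, Mayer and Schoutens \cite{AMS}. Conditioning on the first fixing gives $v_1$, which is the term $j=k=1$ of \eqref{LU}. Conditioning on a later fixing gives $a_kv_k$ at the money, provided that earlier prices are non-negatively correlated with the sign of $S_k-s_0$. In the situation of Theorem~\ref{Surface} this would yield $\max_t\,t(1-t)=\frac14>\frac9{50}$. Hence such a hypothesis cannot be dropped, even if the whole surface comes from a L\'evy model.

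Stebegg \cite{St} describes the geometry of optimal couplings for two fixings. For continuous averaging with prescribed terminal law, or initial and terminal laws, see \cite{St,CK,HS}. The problem with many marginals has been treated numerically, for instance in \cite{EKK}. For the forward-start straddle the optimal bounds were studied by Hobson and Neuberger \cite{HN} and by Hobson and Klimmek \cite{HK}. We know of no earlier sharp estimate of the width of the Asian interval.

The closest relative of Theorem~\ref{OneStrike} is due to Mattner and R\"osler \cite{MR}. They find the optimal lower bound for the $L^1$-norm of a martingale, given the $L^1$-norms of its increments. We prescribe the norms of the martingale itself and bound the norm of its average. The multipliers in Lemma~\ref{model} are a form of the familiar double-or-nothing martingale. Writing given marginals as a mixture of a chosen martingale and a remainder which increases in convex order is a device used by Hobson \cite{Ho} to construct a fake exponential Brownian motion. The new point in Section~\ref{sec:proof} is that, for Cauchy type marginals, the chosen part can be a random multiple of an essentially arbitrary martingale and can carry almost the whole first moment. The asymptotics of $V_T$ are due to Muhle-Karbe and Nutz \cite{MN}.

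\section{Semi-static hedging with a single strike}\label{sec:one}

Given $S_1,\dots,S_n$, we set
\begin{equation}\label{XIM}
X_k=S_k-K,\qquad I_k=\sum_{i<k}w_iX_i,\qquad M_k=I_k+a_kX_k .
\end{equation}
With the convention $X_0=M_0=0$ we have, path by path,
\begin{equation}\label{transform}
M_k-M_{k-1}=a_k(X_k-X_{k-1}),\qquad M_n=A-K .
\end{equation}
Thus $(S_k)_{k\ge1}$ is a martingale if and only if $(M_k)_{k\ge1}$ is.

\begin{prop}\label{subhedge}
Let $1\le j\le k\le n$. There are Borel functions $\Delta_l:\R^l\to[-1,1]$ such that, on every path,
$$
\frac{a_k}{2a_j-a_k}\Big(a_j|S_k-K|-\sum_{i<j}w_i|S_i-K|\Big)+\sum_{l=1}^{n-1}\Delta_l(S_1,\dots,S_l)(S_{l+1}-S_l)\le|A-K| .
$$
\end{prop}

\begin{proof}
We have $X_j=(M_j-I_j)/a_j$ and $X_k-X_j=\sum_{j<i\le k}(M_i-M_{i-1})/a_i$. Summation by parts gives
$$
X_k+\frac{I_j}{a_j}=\frac{M_k}{a_k}-\sum_{i=j}^{k-1}\Big(\frac1{a_{i+1}}-\frac1{a_i}\Big)M_i .
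$$
The absolute values of the coefficients of $M_j,\dots,M_k$ add up to $2/a_k-1/a_j$. Dividing by this number, we find $q_1,\dots,q_n\ge0$ with sum one such that
$$
\frac{a_k}{2a_j-a_k}\Big(a_j|X_k|-\sum_{i<j}w_i|X_i|\Big)\le\sum_{i=1}^nq_i|M_i| .
$$
Now $|M_i|+\sgn(M_i)(M_n-M_i)\le|M_n|$. By \eqref{transform}, the assertion follows with $\Delta_l=a_{l+1}\sum_{i\le l}q_i\sgn(M_i)$.
\end{proof}

To show that the best of these subhedges is optimal, we construct models in which the Asian straddle is priced as if the vanilla straddles were capped at a level $c$.

\begin{lem}\label{model}
Let $v$ satisfy \eqref{adm} with $v_n>0$. Let $c>0$ and put $b_k=\sum_{i<k}w_i(v_i\wedge c)$. Assume that
\begin{equation}\label{cap}
a_k(v_k-c)<2b_k\qquad\text{for every $k$ with }v_k>c .
\end{equation}
Then there is a martingale $(S_1,\dots,S_n)$ with mean $s_0$ such that $\E|S_k-K|=v_k$ for all $k$ and
$$\E|A-K|=\lambda:=\sum_{i=1}^nw_i(v_i\wedge c).$$
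\end{lem}

\begin{proof}
Since $b_1=0$, condition \eqref{cap} forces $v_1\le c$. Choose $p\in(0,\frac12)$ so small that $a_k(v_k-c)\le2(1-p)b_k$ whenever $v_k>c$. Put $u_0=0$, $u_k=v_k\wedge c$ and $\beta_k=a_k(u_k-u_{k-1})\ge0$. Then
\begin{equation}\label{betasum}
\beta_1+\dots+\beta_k=b_k+a_ku_k,
\end{equation}
which equals $\lambda>0$ for $k=n$.

Take a random index $J$ with $\PP(J=k)=\beta_k/\lambda$ and a random sign $\sigma$ such that
$$\lambda\,\E[\sigma\1_{J=1}]=s_0-K,\qquad \E[\sigma\1_{J=k}]=0\quad(k\ge2).$$
This is possible because $|s_0-K|\le v_1=\beta_1$. Let $\xi_2,\dots,\xi_n$ be independent of each other and of $(J,\sigma)$, where $\xi_k$ takes the values $1$, $0$, $1/p$ with probabilities $1-\theta_k$, $\theta_k(1-p)$, $\theta_kp$. The parameters $\theta_k\in[0,1]$ will be chosen below; in any case $\E\xi_k=1$. Define
$$M_1=\lambda\sigma\1_{J=1},\qquad M_k=\xi_kM_{k-1}+\lambda\sigma\1_{J=k}.$$
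This is a martingale with mean $s_0-K$ in the filtration generated by the variables $\sigma\1_{J=i}$ and $\xi_i$, $i\le k$. Define $X$, $S$ and $I$ from $M$ through \eqref{transform} and \eqref{XIM}. Then $S$ is a martingale with mean $s_0$.

We have $|M_k|=\sigma M_k$, hence $\E|M_k|=\beta_1+\dots+\beta_k$. In particular $\E|A-K|=\lambda$. Moreover $\E[\sigma X_k]=\sum_{i\le k}\beta_i/a_i=u_k$, and so
\begin{equation}\label{stock}
\E|I_k|\ge\E[\sigma I_k]=b_k .
\end{equation}

It remains to arrange that $\E|X_k|=v_k$. This holds for $k=1$. Suppose that $\theta_2,\dots,\theta_{k-1}$ have been fixed and that $\E|X_{k-1}|=v_{k-1}$. Both $M_{k-1}$ and $I_k$ vanish on $\{J=k\}$, whence
$$a_k\E|X_k|=\beta_k+\E|\xi_kM_{k-1}-I_k| .$$
This is an affine function of $\theta_k$. For $\theta_k=0$ we use $M_{k-1}-I_k=a_kX_{k-1}$ to get
$$\E|X_k|=u_k-u_{k-1}+v_{k-1}\le v_k .$$
If $v_k\le c$, equality holds and we take $\theta_k=0$. If $v_k>c$, then for $\theta_k=1$ we obtain from \eqref{betasum} and \eqref{stock}
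\begin{align*}
a_k\E|X_k|&=\beta_k+(1-p)\E|I_k|+\E|M_{k-1}-pI_k|\\
&\ge\beta_k+\E|M_{k-1}|+(1-2p)b_k=a_kc+2(1-p)b_k\ge a_kv_k .
\end{align*}
Hence some $\theta_k\in[0,1]$ gives $\E|X_k|=v_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{OneStrike}]
We may assume $v_n>0$. By Proposition~\ref{subhedge} and the triangle inequality, every admissible price lies in $[L(v),U(v)]$. Lemma~\ref{model} with $c=v_n$ shows that $U(v)$ is attained.

It suffices to attain each $\lambda$ with $L(v)<\lambda<U(v)$. As $L(v)\ge v_1\ge0$, there is $c\in(0,v_n)$ with $\sum_iw_i(v_i\wedge c)=\lambda$. Let $j$ be the first index with $v_j>c$ and put $D=\sum_{i<j}w_iv_i$. Then $\lambda=D+a_jc$, and $b_k=D+(a_j-a_k)c$ for $k\ge j$. For these $k$, the inequality $\lambda>L(v)$ yields
$$
0<(2a_j-a_k)(D+a_jc)-a_k(a_jv_k-D)=a_j\big(2b_k-a_k(v_k-c)\big).
$$
This is \eqref{cap}, so Lemma~\ref{model} applies.
\end{proof}

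\section{Proof of Theorems \ref{AllStrikes} and \ref{Surface}}\label{sec:proof}

In this section $S^*$ is of Cauchy type. We write
$$\ell=\log(1/T),\qquad \pi_t=\law(S^*_{tT}-1)\quad(0\le t\le1),$$
suppressing the dependence on $T$. For a finite measure $\nu$ with finite first moment, let $C_\nu(x)=\int(y-x)^+\,d\nu(y)$.

The argument rests on the fact that the first absolute moment of $\pi_t$ is spread evenly over a long range of scales. We postpone the proof of the following estimates to the Appendix.

\begin{lem}\label{levy}
There are numbers $\eta_T\to0$ such that (i) and (ii) hold for all sufficiently small $T$ and all $0\le s<t\le1$.
\begin{enumerate}[(i)]
\item On $\{T\ell^2\le|x|\le1/\ell\}$ we have $\pi_t(dx)\ge(1-\eta_T)\,\gamma Tt\,x^{-2}dx$.
\item For all $x\in\R$,
$$C_{\pi_t}(x)-C_{\pi_s}(x)\ge(1-\eta_T)\,\gamma T(t-s)\Big(\log\frac1{\ell\,(|x|\vee T\ell^2)}-2\Big).$$
\end{enumerate}
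Moreover, for each fixed $t\in(0,1]$ we have $\int|x|\,d\pi_t\sim2\gamma tT\ell$ as $T\downarrow0$. In particular $V_T\sim2\gamma T\ell$.
\end{lem}

We also use Kellerer's theorem \cite{Ke} in the following form (see \cite{HR}). \emph{A weakly continuous family of probability measures on $\R$, indexed by a compact interval, which have finite first moments and increase in the convex order, is the family of marginals of a c\`adl\`ag martingale.} Recall that two measures of equal mass and mean are in convex order if and only if their functions $C_\nu$ are ordered.

Fix $0=t_0<t_1<\dots<t_n=1$. We extend a martingale $Y=(Y_1,\dots,Y_n)$ to a c\`adl\`ag martingale $Y(\cdot)$ on $[t_1,1]$ as follows. Let $\Theta$ be uniform on $(0,1)$ and independent of $Y$. For $t\in[t_k,t_{k+1}]$ put
\begin{equation}\label{interp}
Y(t)=\begin{cases}Y_k&\text{if }t<t_k+\Theta(t_{k+1}-t_k),\\ Y_{k+1}&\text{otherwise.}\end{cases}
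\end{equation}
Then $Y(t_k)=Y_k$, and the law of $Y(t)$ is affine in $t$ on each $[t_k,t_{k+1}]$.

Call a measurable functional $F$ of c\`adl\`ag paths on $[t_1,1]$ a \emph{test functional} if it is positively homogeneous and $|F(x)-F(y)|\le\int|x(t)-y(t)|\,d\alpha(t)$ for some probability measure $\alpha$ on $[t_1,1]$.

\begin{prop}\label{embed}
Let $Y\in\Y(t_1,\dots,t_n)$ and $\eps>0$. For all sufficiently small $T$ there is a c\`adl\`ag martingale $(X_t)_{0\le t\le1}$ with $\law(X_t)=\pi_t$ for all $t$, such that every test functional $F$ satisfies
$$\big|V_T^{-1}\,\E F(X|_{[t_1,1]})-\E F(Y(\cdot))\big|\le\eps .$$
\end{prop}

\begin{proof}
\emph{Step 1: a simpler martingale.} We may assume $\eps<1$; put $\delta=\eps/3$. There are $q\in(0,1)$, $R>1$ and a martingale $Y'$ with mean zero such that, writing $e_k=\E|Y_k'|$ and $e_0=0$,
\begin{equation}\label{simple}
\E|Y_k'-Y_k|\le\delta,\qquad R^{-1}\le|Y'_k|\le R,\qquad e_k-e_{k-1}\le q\,(t_k-t_{k-1})
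\end{equation}
for all $k$. Indeed, start from $(1-\delta/2)Y$. Take finite $\sigma$-fields $\mathcal G_k\subseteq\sigma(Y_1,\dots,Y_k)$, increasing in $k$, and replace the $k$-th term by its conditional expectation given $\mathcal G_k$. This gives a martingale with finitely many values, as close to $(1-\delta/2)Y$ in $L^1$ as we wish. Adding to all terms the same small multiple of an independent symmetric sign removes the value zero. If both changes are small enough, \eqref{simple} holds with $q=1-\delta/4$.

\smallskip
\emph{Step 2: a random scale.} Let
$$\zeta(dz)=2\gamma T\,z^{-2}dz\qquad\text{on }\big[RT\ell^2,\ R^{-1}\ell^{-2}\big].$$
Its total mass $|\zeta|$ is at most $2\gamma\ell^{-2}$, hence less than one for small $T$. By Lemma~\ref{levy},
\begin{equation}\label{zetamean}
\int z\,d\zeta=2\gamma T\log\frac1{R^2T\ell^4}\sim V_T .
\end{equation}
For $t\in[t_1,1]$ let $\nu_t=\int\law(zY'(t))\,d\zeta(z)$. This measure has mass $|\zeta|$ and mean zero, and it is carried by $\{T\ell^2\le|x|\le\ell^{-2}\}$.

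For $y\ne0$ the map $z\mapsto x=zy$ sends $z^{-2}dz$ to $|y|\,x^{-2}dx$. Also $\E Y'(t)^+=\E Y'(t)^-\le qt/2$ by \eqref{simple}. So $\nu_t$ has a density bounded by $q\gamma Tt\,x^{-2}$. By Lemma~\ref{levy}(i),
$$\rho_t:=\pi_t-\nu_t$$
is a non-negative measure for every $t\in[t_1,1]$ once $\eta_T\le1-q$. It has mass $1-|\zeta|$ and mean zero, and it is weakly continuous in $t$.

\smallskip
\emph{Step 3: the remainder increases in convex order.} It suffices to show, for $t_k\le s<t\le t_{k+1}$, $1\le k<n$ and $x\in\R$, that
\begin{equation}\label{slack}
C_{\nu_t}(x)-C_{\nu_s}(x)\le C_{\pi_t}(x)-C_{\pi_s}(x).
\end{equation}
Put $h=t_{k+1}-t_k$ and $g(u)=\E(Y'_{k+1}-u)^+-\E(Y'_k-u)^+$. The left side of \eqref{slack} equals
$$\frac{t-s}h\int z\,g(x/z)\,d\zeta(z).$$
The function $g$ is $1$-Lipschitz and vanishes for $|u|\ge R$, and $g(0)=(e_{k+1}-e_k)/2\le qh/2$.

If $|x|\ge\ell^{-2}$, the integral vanishes and \eqref{slack} holds. Otherwise put $d=|x|\vee T\ell^2$. Only $z\ge d/R$ contribute, so the left side of \eqref{slack} is at most
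$$
\frac{t-s}h\,2\gamma T\int_{d/R}^{\ell^{-2}/R}\Big(\frac{qh}2+\frac{|x|}z\Big)\frac{dz}z
\le\gamma T(t-s)\Big(q\log\frac1{\ell^2d}+\frac{2R}h\Big).
$$
By Lemma~\ref{levy}(ii), the right side is at least
$$\gamma T(t-s)(1-\eta_T)\Big(\log\frac1{\ell^2d}+\log\ell-2\Big).$$
Since $\ell^2d\le1$, we obtain \eqref{slack} as soon as $\eta_T\le1-q$ and $q(\log\ell-2)\ge2R/h$. These conditions do not involve $s$, $t$ or $x$, and they hold for small $T$.

\smallskip
\emph{Step 4: the model.} Kellerer's theorem gives a c\`adl\`ag martingale $N$ on $[t_1,1]$ with marginals $\rho_t/(1-|\zeta|)$. Toss an independent coin. With probability $|\zeta|$ let $X=zY'(\cdot)$, where $z$ is drawn independently from $\zeta/|\zeta|$; otherwise let $X=N$. A mixture of martingale laws is a martingale law, so $X$ is a martingale on $[t_1,1]$. Its marginals are $\nu_t+\rho_t=\pi_t$.

To extend it to $[0,1]$, run $S^*_{tT}-1$ up to $t_1$, and continue with the conditional law of the above process given its value at $t_1$. This preserves the martingale property and the marginals.

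\smallskip
\emph{Step 5: the price.} By homogeneity,
$$\E F(X|_{[t_1,1]})=\Big(\int z\,d\zeta\Big)\,\E F(Y'(\cdot))+(1-|\zeta|)\,\E F(N).$$
As $F(0)=0$ and $\int|x|\,d\rho_t$ increases in $t$, the modulus of the last term is at most
$$\int|x|\,d\rho_1=V_T-e_n\int z\,d\zeta\le(\delta+o(1))V_T,$$
by \eqref{zetamean} and $e_n\ge1-\delta$. Using the same $\Theta$ for $Y$ and $Y'$, we also have $|\E F(Y'(\cdot))-\E F(Y(\cdot))|\le\delta$ and $|\E F(Y'(\cdot))|\le1$. After division by $V_T$ the total error is therefore at most $2\delta+o(1)$, uniformly in $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{AllStrikes}]
A positive multiple of $x\mapsto\Phi(x(t_1),\dots,x(t_n))$ is a test functional. For $X$ as in Proposition~\ref{embed}, the law of $(1+X_{t_1},\dots,1+X_{t_n})$ belongs to $\M(\mu_1^T,\dots,\mu_n^T)$. Hence the upper limit of the normalized infimum is at most $\inf_{Y\in\Y(t)}\E\Phi(Y)$.

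For the converse, let $S$ have a law in $\M(\mu_1^T,\dots,\mu_n^T)$ and put $Y^T_k=(S_k-1)/V_T$. The numbers $\E|Y_k^T|$ depend only on $T$, and they tend to $t_k$ by Lemma~\ref{levy}. Fix $\delta\in(0,1)$. For small $T$ the numbers $r_k=t_k-(1-\delta)\E|Y^T_k|$ satisfy $0<r_1<\dots<r_n=\delta$. By Theorem~\ref{OneStrike} there is some $Y''\in\Y(r_1,\dots,r_n)$.

Let $Y$ be $2(1-\delta)Y^T$ or $2Y''$ according to an independent fair coin. Then $Y\in\Y(t)$ and
$$\E\Phi(Y)=(1-\delta)\E\Phi(Y^T)+\E\Phi(Y'')\le\E\Phi(Y^T)+C\delta,$$
where $C$ depends only on $\Phi$. Letting $T\downarrow0$ and then $\delta\downarrow0$ gives the required bound on the lower limit.

For suprema, replace $\Phi$ by $-\Phi$. For the last assertion take $\Phi(x)=|\sum_iw_ix_i|$ and use Theorem~\ref{OneStrike} with $s_0=K=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Ratio}]
The terms with $j=1$ in \eqref{LU} give $v_k\le(2/a_k-1)\Pl$. Hence $0<\Pl\le v_n$ and
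\begin{equation}\label{riemann}
\Pu\le\sum_{k=1}^nw_k\min\big\{v_n,\ (2/a_k-1)\Pl\big\}.
\end{equation}
For equal weights $\sum_kw_k(2/a_k-1)=2H_n-1$, which proves the inequality in (i). In general, put $a_{n+1}=0$. Then $w_k=a_k-a_{k+1}$, and since $2/a-1$ decreases in $a$, the right side of \eqref{riemann} is at most
$$
\int_0^1\min\big\{v_n,\ (2/a-1)\Pl\big\}\,da=\Pl\,\Big(1+2\log\frac{v_n+\Pl}{2\Pl}\Big).
$$

To prove optimality, take equal weights, let $\frac1{2n-1}\le l\le1$, and put
$$\bar v_k=\min\{1,(2/a_k-1)l\}.$$
Then $l=\bar v_1\le\dots\le\bar v_n=1$. For $j\le k$,
$$
a_j\bar v_k-\sum_{i<j}w_i\bar v_i\le a_j\Big(\frac2{a_k}-1\Big)l-(1-a_j)\,l=\frac{2a_j-a_k}{a_k}\,l,
$$
with equality for $j=k=1$. So $L(\bar v)=l$. The functions $L$ and $U$ are continuous, and $\bar v$ is a limit of vectors $t$ with $0<t_1<\dots<t_n=1$. Theorem~\ref{AllStrikes} therefore provides marginals on $(0,\infty)$ for which, at the money, $(\Pl/v_n,\Pu/v_n)$ is arbitrarily close to $(l,U(\bar v))$.

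For $l=\frac1{2n-1}$ we have $U(\bar v)=(2H_n-1)l$. For fixed $l$ and $n\to\infty$, the Riemann sums $U(\bar v)$ tend to $l+2l\log\frac{1+l}{2l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Surface}]
Let $S$ be any of the martingales in question. Put $X_t=S_{tT}-1$ and $v^T(t)=\E|X_t|/V_T$. The function $v^T$ is non-decreasing, bounded by one, and does not depend on the choice of $S$. By Lemma~\ref{levy}, $v^T(t)\to t$. Hence $\Pu_T/V_T\le\int_0^1v^T(t)\,dt\to\frac12$.

Let $n$ be a multiple of $5$. Apply Proposition~\ref{subhedge} to the dates $iT/n$, with equal weights, $j=n/5+1$ and $k=2n/5+1$. Then $a_j=\frac45$ and $a_k=\frac35$, so
$$
\frac1{V_T}\E\Big|\frac1n\sum_{i=1}^nX_{i/n}\Big|\ge\frac35\Big(\frac45\,v^T(\tfrac25)-\frac1n\sum_{i\le n/5}v^T(\tfrac in)\Big).
$$
As $n\to\infty$, the averages on the left converge almost surely to $\int_0^1X_t\,dt$. They converge in $L^1$ as well, being convex combinations of a uniformly integrable family. Thus
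$$
\frac{\Pl_T}{V_T}\ge\frac35\Big(\frac45\,v^T(\tfrac25)-\int_0^{1/5}v^T(t)\,dt\Big)\longrightarrow\frac35\Big(\frac8{25}-\frac1{50}\Big)=\frac9{50}.
$$

For the reverse inequalities fix $c\in(\frac15,1]$. We use Lemma~\ref{model} with $s_0=K=0$, equal weights and $v_k=t_k=k/n$. If $c=1$, condition \eqref{cap} is void. If $c<1$ and $t=k/n>c$, then uniformly in $k$,
\begin{align*}
2b_k-a_k(v_k-c)&=2ct-c^2-(1-t)(t-c)+O(1/n)\\
&=\Big(t-\frac{1-c}2\Big)^2+\frac{(1-c)(5c-1)}4+O(1/n),
\end{align*}
so \eqref{cap} holds for large $n$. We obtain $Y\in\Y(t_1,\dots,t_n)$ with $\E|\frac1n\sum_kY_k|=c-c^2/2+O(1/n)$. By \eqref{interp},
$$\int_{1/n}^1Y(t)\,dt=\frac1n\sum_{k=1}^nY_k-\frac{(1-\Theta)Y_1+\Theta Y_n}n,$$
and the last term has $L^1$-norm at most $1/n$.

Apply Proposition~\ref{embed} with $\eps=1/n$ and $F(x)=|\int_{1/n}^1x(t)\,dt|$. Note also that $\E|\int_0^{1/n}X_t\,dt|\le V_T/n$. For all small $T$ we get a martingale $S_u=1+X_{u/T}$ with the prescribed marginals whose price, divided by $V_T$, is $c-c^2/2+O(1/n)$, with an implied constant independent of $T$. Letting $T\downarrow0$ and then $n\to\infty$, we find
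$$\limsup_{T\downarrow0}\frac{\Pl_T}{V_T}\le c-\frac{c^2}2\le\liminf_{T\downarrow0}\frac{\Pu_T}{V_T}.$$
It remains to let $c\downarrow\frac15$ in the first inequality and to take $c=1$ in the second.
\end{proof}

\section{Further analysis}\label{sec:further}

We first display the mechanism in the simplest case. We then compare with forward-start options, and finally show that large ratios require heavy tails.

\subsection{An example with two fixings}

Let $n=2$, $w_1=w_2=\frac12$ and $s_0=K=0$. Let $S_1$ be a symmetric sign. Let $\mu_2$ be the symmetric law which gives mass $1-p$ to $\{\pm1\}$ and mass $p$ to $\{\pm(2/p-1)\}$.

In a first model, $S_2=-S_1$ with probability $1-p$, and $S_2=(2/p-1)S_1$ otherwise. The two fixings usually cancel, and $\E|A|=1$. In a second model, $S_2=S_1$ with probability $1-p$; otherwise $S_2$ takes the values $\pm(2/p-1)$ with conditional mean $S_1$. Now $\E|A|\ge2(1-p)$. Both are martingales with the same marginals, and as $p\downarrow0$ the ratio of the prices tends to $2=2H_2-1$.

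\subsection{Convex payoffs and forward-start options}

For a convex payoff, the limit of the upper bound in Theorem~\ref{AllStrikes} is the price of a static hedge. Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\R^n$.

\begin{prop}\label{convex}
If $\Phi:\R^n\to\R$ is convex and positively homogeneous and $0<t_1<\dots<t_n=1$, then
$$\sup_{Y\in\Y(t)}\E\Phi(Y)=\sum_{k=1}^n\frac{t_k}2\big(\Phi(\mathbf e_k)+\Phi(-\mathbf e_k)\big).$$
\end{prop}

\begin{proof}
The function $\Phi$ is subadditive and Lipschitz. For each $Y\in\Y(t)$ the right side equals $\sum_k\E\Phi(Y_k\mathbf e_k)$, which is at least $\E\Phi(Y)$.

Conversely, fix $Y\in\Y(t)$. Let $\xi_2,\dots,\xi_n$ be independent of each other and of $Y$, equal to $1/p$ with probability $p$ and to $0$ otherwise. Then $(\xi_2\cdots\xi_kY_k)_{k\le n}$ belongs to $\Y(t)$. The event that $k$ is the last index with $\xi_2\cdots\xi_k\ne0$ contributes
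$$(1+O(p))\,\E\Phi(p^{k-1}Y_1,\dots,pY_{k-1},Y_k,0,\dots,0)$$
to its price. As $p\downarrow0$, this tends to $\E\Phi(Y_k\mathbf e_k)$.
\end{proof}

Take $n=2$ and the forward-start straddle $\Phi(x)=|x_2-x_1|$. The supremum over $\Y(t_1,1)$ is $1+t_1$. The infimum is $1-t_1$. It is at least this by the triangle inequality, and it is attained by a fair mixture of $2t_1(\sigma,\sigma)$ and $2(1-t_1)(0,\sigma)$, where $\sigma$ is a symmetric sign. By Theorem~\ref{AllStrikes}, the forward-start interval divided by $V_T$ tends to $[1-t_1,1+t_1]$, the whole range which the triangle inequality allows. With two dates, the ratio of the bounds is thus unbounded for forward-start straddles, while it never exceeds $2$ for equally weighted Asian straddles.

\subsection{Marginals with comparable first and second moments}

We use Burkholder's weak type inequality \cite{Bu}. \emph{If $M$ is a real martingale and $N$ a Hilbert space valued martingale in the same filtration, with $|N_1|\le|M_1|$ and $|N_k-N_{k-1}|\le|M_k-M_{k-1}|$, then $\PP(|N_n|\ge u)\le2\,\E|M_n|/u$ for all $u>0$.}

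\begin{prop}\label{variance}
Let $\kappa\ge1$ and assume that $\int(s-K)^2\,d\mu_i(s)\le\kappa^2v_i^2$ for all $i$. Then, for all $n$ and all weights, $\Pu\le8\kappa\log(2\kappa)\,\Pl$.
\end{prop}

\begin{proof}
We may assume $v_n>0$. Fix a martingale with the given marginals and use the notation \eqref{XIM}. Put $m=\E|M_n|$, which is positive by Corollary~\ref{Ratio}. With $a_{n+1}=0$, let $c_k=(a_k^2-a_{k+1}^2)^{1/2}$ and $G=(\sum_kc_k^2X_k^2)^{1/2}$. By \eqref{transform} and the orthogonality of increments,
$$\E M_n^2=\sum_kc_k^2\,\E X_k^2=\E G^2=:B^2 .$$
This number depends only on the marginals, so $\Pu\le B$. By Jensen's inequality and the hypothesis, $\E G\ge(\sum_kc_k^2v_k^2)^{1/2}\ge B/\kappa$.

The vectors $h_j=a_j^{-1}(c_k\1_{k\ge j})_{k\le n}$ have Euclidean norm one, and $\sum_jh_j(M_j-M_{j-1})=(c_kX_k)_{k\le n}$. Hence $\PP(G\ge u)\le2m/u$.

Put $x=B/(4m)$. We must show that $x\le2\kappa\log(2\kappa)$, and we may assume $x\ge1$. Using $(G-u)^+\le G^2/(4u)$ with $u=2mx^2$, we get
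$$
\frac{4mx}\kappa\le\E G\le\int_0^{u}\min\Big\{1,\frac{2m}y\Big\}\,dy+\frac{B^2}{4u}=4m(1+\log x).
$$
Since $1+\log x\le\log(2\kappa)+x/(2\kappa)$, the claim follows.
\end{proof}

\section*{Summary}

Vanilla prices at $n$ equally weighted fixing dates determine the price of an Asian straddle up to the factor $2H_n-1$, and in general up to no smaller factor. If the $L^2$- and $L^1$-norms of $S_i-K$ are comparable, the factor is bounded independently of $n$.

\medskip

For marginals of Cauchy type and maturities tending to zero, the model-independent bounds of a positively homogeneous Lipschitz function of $S-s_0$ reduce, to first order, to those implied by at-the-money straddles. For the Asian straddle these are the explicit quantities \eqref{LU}.

\section*{Appendix}

The last assertion of Lemma~\ref{levy} is contained in \cite[Theorem 4.4(ii)]{MN}. We include a proof, since it follows from the same decomposition as the other two.

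\begin{proof}[Proof of Lemma~\ref{levy}]
Put $r=T\ell$, and call a jump $y$ of $Z$ large if $|y|>r$. From \eqref{cauchy} and the integrability of $Z$ we obtain
\begin{gather*}
\Lambda:=\int_{|y|>r}f(y)\,dy=O(1/r),\qquad m:=\int_{|y|>r}yf(y)\,dy=O(1),\\
\int_{|y|\le r}y^2f(y)\,dy=O(r),\qquad \int_{|y|>r}|y|f(y)\,dy\sim2\gamma\ell .
\end{gather*}
The estimate of $m$ uses that the leading term in \eqref{cauchy} is even.

Let $Z'$ be the compensated sum of the jumps which are not large. Then $S^*_u=G_u\Pi_u$, where $G_u=e^{-mu}\mathcal E(Z')_u$ and $\Pi_u$ is the product of $1+y$ over the large jumps $y$ up to time $u$. The two factors are independent. The variable $\mathcal E(Z')_u$ has mean one and second moment $\exp(u\int_{|y|\le r}y^2f(y)\,dy)$. Hence, uniformly in $u\le T$,
\begin{equation}\label{small}
\E(G_u-1)^2=O(Tr),\qquad \PP(|G_u-1|>r)=O(1/\ell),\qquad \PP(|S_u^*-1|>r)=O(1/\ell).
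\end{equation}
For the last estimate we also used $T\Lambda=O(1/\ell)$.

\smallskip
(i) Let $u=tT$ and condition on $G_u=g$, where $|g-1|\le r$. The event that exactly one large jump occurs contributes to the conditional law of $S_u^*-1$ the density
$$ue^{-u\Lambda}\,g^{-1}f(y)\1_{|y|>r},\qquad y=\frac{x+1-g}g .$$
On $\{T\ell^2\le|x|\le1/\ell\}$ we have $y/x\to1$ and $y\to0$, uniformly in $x$ and $g$. So $|y|>r$ for small $T$, and the density is $(1+o(1))\gamma u\,x^{-2}$ uniformly. Integrating over $g$ and using \eqref{small} proves (i).

\smallskip
(ii) Let $h=t-s$ and $\varphi(z)=C_{\pi_h}(z)-(-z)^+$. Since $\pi_h$ has mean zero, $\varphi(z)$ equals $\int(y-z)^+d\pi_h(y)$ for $z\ge0$ and $\int(z-y)^+d\pi_h(y)$ for $z\le0$. In particular $\varphi\ge0$. If $d\ge T\ell^2$ and $|z|\le d$, then
\begin{equation}\label{timevalue}
\varphi(z)\ge(1-o(1))\,\gamma Th\,\Big(\log\frac1{\ell d}-1\Big),
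\end{equation}
uniformly in $h$, $d$ and $z$. This is trivial for $d>1/\ell$. Otherwise it follows from (i) and $\int_d^{1/\ell}(y-d)y^{-2}dy\ge\log\frac1{\ell d}-1$.

The ratio $S^*_{tT}/S^*_{sT}$ is independent of $S^*_{sT}$ and has the law of $S^*_{hT}$. Therefore
$$
C_{\pi_t}(x)-C_{\pi_s}(x)=\E\Big[S^*_{sT}\ \varphi\Big(\frac{x+1-S^*_{sT}}{S^*_{sT}}\Big)\Big].
$$
On $\{|S^*_{sT}-1|\le r\}$ the argument of $\varphi$ has modulus at most $d=2(|x|\vee T\ell^2)$ when $T$ is small. We may assume that the right side of (ii) is positive. Restricting the expectation to this event and using \eqref{small}, \eqref{timevalue} and $1+\log2<2$ then proves (ii).

\smallskip
Finally, fix $t\in(0,1]$ and let $u=tT$. By (i),
$$\E|S_u^*-1|\ge(1-o(1))\,2\gamma u\log\frac1{T\ell^3}\sim2\gamma u\ell .$$
Conversely, $|S_u^*-1|\le|G_u-1|+G_u|\Pi_u-1|$, and $1+|\Pi_u-1|$ is at most the product of $1+|y|$ over the large jumps. Hence, by \eqref{small},
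$$
\E|S_u^*-1|\le O(T\sqrt\ell)+e^{-mu}\Big(\exp\Big(u\int_{|y|>r}|y|f(y)\,dy\Big)-1\Big)\sim2\gamma u\ell .
$$
This completes the proof.
\end{proof}

\end{document}
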